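\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{url}

\begin{document}

\title{A short verification of the table-based\\ Newton square root in fix-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The paper gives a short pen-and-paper proof of the correctness assertion of Shilov, Anureev, Berdyshev, Kondratev and Promsky for Newton's square root algorithm with a look-up table. The setting is theirs: a fix-point type with step $\delta<1/2$ and rounding to nearest, precise doubling of the divisor, an argument $Y>1$, a table whose step $Stp$ is a multiple of the accuracy $Eps\geq\delta$, and $N$ iterations with $2^{N-1}\geq Stp/Eps$. They bound the error by $Eps/2+N\delta$ by matching the machine run with a run in real arithmetic. We annotate the machine algorithm itself with an invariant whose preservation is one quadratic inequality, and obtain the stronger bound $Eps/2+\delta$. Their floating-point assertion, for positive arguments and precise assembly of the result from mantissa and exponent, follows in a few lines.
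\end{abstract}

\section{Introduction}
\subsection{Motivation}
Appel and Bertot describe the tools they use to verify a square root program in these words \cite{AppelBertot}:
\begin{quote}
\emph{The tools are modular, in that the reasoning about C programming can be done quite separately from the reasoning about numerical correctness and numerical accuracy.}
\end{quote}
Once the numerical reasoning is separated, one may ask how little of it is needed. We consider this question for the platform-independent square root algorithms of Shilov et al.\ \cite{Source}.

The main result of \cite{Source} concerns the algorithm $fixSQR$. Given $Y>1$, it reads an initial approximation from a table and makes $N\geq 1+\log_2(Stp/Eps)$ Newton steps in fix-point arithmetic with step $\delta$. Here $Stp$ is the step of the table and $Eps$ is the accuracy. The result says that the output $X$ satisfies $|X-\sqrt Y|<Eps/2+N\delta$. The other two results of \cite{Source} about machine arithmetic are derived from it.

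Under the same assumptions (Section~\ref{Spec}) we show that
\[
-\delta\ \leq\ X-\sqrt Y\ <\ 2^{K-1}Eps+\delta
\]
whenever $K$ iterations remain to be done. For $K=N$ this comes from the table. For $K=0$ it is the required bound, with $\delta$ in place of $N\delta$.

\subsection{Literature survey}
Paper \cite{Source} reaches its bound in two stages. It first verifies three algorithms over the reals, $SQR$, $ISQR$ and $FSQR$, each proof building on the previous ones. It then runs $FSQR$ and $fixSQR$ side by side and estimates their divergence by induction, using a Taylor expansion of $1/x$. Another Taylor expansion handles the floating-point case. We use none of these steps. This also avoids a gap: the induction in \cite[Section~6]{Source} relies on $|1/x''-1/x'|\leq|x'-x''|/(x')^2$, which fails when the machine value $x''>0$ is below the real value $x'$.

Journal paper \cite{Journal} continues that project. We rely here on the summary of it in \cite{Trig}. According to that summary, it improves the axioms, verifies a different, adaptive, Newton algorithm with a final error of at most two units in the last place, and checks in ACL2 the consistency of the axioms and the existence of the table.

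Papers \cite{AppelBertot,RasheedKonecny} verify floating-point Newton programs with computer support. The closest to ours in method is that of Rasheed and Kone\v{c}n\'y \cite{RasheedKonecny}. Their loop invariant also bounds the distance from the machine value to the true root, for arguments in $[0.5,2]$, and the verification conditions are passed to automatic provers.

The ingredients of our proof are classical. We use Floyd's method \cite{Floyd} and the textbook identity $\frac x2+\frac{r^2}{2x}-r=\frac{(x-r)^2}{2x}$. That rounding errors need not accumulate in a convergent iteration is also an old observation; see \cite{Descloux} for round-off in iterative processes. The usual argument would establish a contraction $|e'|\leq|e|/2+\delta$ for successive errors and sum a geometric series, leaving a rounding term that tends to $2\delta$. What we add is the invariant above and its one-line check, which needs no series or case analysis and leaves only $\delta$.

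\subsection{Paper structure}
Section~\ref{Spec} states the assumptions, the algorithm and the assertion. Section~\ref{Ver} proves the assertion and specializes it to the algorithm $mixSQR$. Section~\ref{Flt} treats floating-point arguments, and Section~\ref{Concl} concludes.

\section{What is to be verified?}\label{Spec}
\subsection{Fix-point arithmetic}
Following \cite{Source}, a fix-point type $T$ has these properties.
\begin{itemize}
\item Its set of values $Val_T$ consists of the multiples of a step $\delta$ that lie in a range $[-\inf_T,\sup_T]$. Here $\inf_T,\sup_T>2$ and $0<\delta<\frac12$. The set $Int_T$ of integers in the range is contained in $Val_T$, so $1/\delta$ is an integer and $\delta\leq\frac13$.
\item Comparisons are precise. So are addition and subtraction when the result is in range.
\item Multiplication $\otimes$ and division $\oslash$ return an element of $Val_T$ at distance at most $\delta/2$ from the mathematical result when that result is in range. In particular, they are precise when that result is in $Val_T$.
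\end{itemize}
In \cite{Source} the last bound is printed as strict, which a tie such as $\delta\oslash2$ cannot satisfy. We assume only the non-strict bound, as does the later axiomatization in \cite{Trig}.

\subsection{The algorithm and its specification}
Let $\mathbf{DATA}$ denote the conjunction of the following conditions.
\begin{description}
\item[STEP:] $Eps$ and $Stp$ are positive elements of $Val_T$, and $Stp$ is a multiple of $Eps$ and divides $\sup_T$. We write $Arg$ for the set of multiples of $Stp$ in $(1,\sup_T]$.
\item[ROOT:] $root[v]\in Val_T$ and $\sqrt v\leq root[v]<\sqrt v+\delta$ for all $v\in Arg$.
\item[ROUND:] $round(u)\in Arg$ and $u\leq round(u)<u+Stp$ for all $u\in Val_T$ with $u>1$.
\end{description}
The algorithm $fixSQR$ is as follows in pseudo-code, with three control points marked.
\[
\begin{array}{ll}
\{1\}\quad & X:=root[round(Y)];\\
 & N:=\mbox{any } n\in Int_T \mbox{ with } 2^{n-1}\geq Stp/Eps;\quad K:=N;\\
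\{2\} & \mathbf{while}\ K>0\ \mathbf{do}\\
 & \qquad X:=(X\oslash2)+(Y\oslash(2X));\quad K:=K-1\\
 & \mathbf{od}\\
\{3\} &
\end{array}
\]
We make explicit two conventions that \cite{Source} uses tacitly. First, $Int_T$ contains a value for $N$. Second, the divisor $2X$ is the precise product, and the rounding bound applies to division by it. We prove below that the second convention holds automatically if $\sup_T\geq6$. A smaller type may need a wider register for the divisor: for $Y=\sup_T=3$ the first divisor already exceeds $3$.

A total correctness assertion $[P]\ S\ [Q]$ means that every run of $S$ starting in a state satisfying $P$ terminates in a state satisfying $Q$. Our main assertion is
\begin{equation}\label{Main}
\big[\,Y\in Val_T\ \&\ Y>1\ \&\ \mathbf{DATA}\,\big]\ \ fixSQR\ \ \Big[\,|X-\sqrt Y|<\frac{Eps}2+\delta\,\Big].
\end{equation}
By STEP we have $Stp\geq Eps\geq\delta$, and hence $N\geq1$. So (\ref{Main}) implies assertion (13) of \cite{Source}, which has the same precondition and the bound $Eps/2+N\delta$.

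\section{Pen-and-paper verification of $fixSQR$\\ (one $\delta$ is \emph{enough})}\label{Ver}
\subsection{One rounded step}\label{Step}
Let $b\geq\delta$, $r>2\delta$ and $x>0$ be reals, and let $x'$ differ from $\frac x2+\frac{r^2}{2x}$ by at most $\delta$. We claim that
\begin{equation}\label{Halve}
-\delta\leq x-r\leq b+\delta\quad\Longrightarrow\quad-\delta\leq x'-r<\frac b2+\delta.
\end{equation}
Put $e=x-r$. The premise gives $(e+\delta)(b+\delta-e)\geq0$, and therefore
\[
e^2\ \leq\ be+\delta(b+\delta)\ \leq\ b(e+2\delta)\ <\ b(e+r)\ =\ bx.
\]
Thus $\frac x2+\frac{r^2}{2x}-r=\frac{e^2}{2x}$ lies in $[0,\frac b2)$. Adding an error of absolute value at most $\delta$ proves (\ref{Halve}).

\subsection{Termination and partial correctness}\label{Paths}
The loop terminates because the integer $K$ counts down from $N\geq1$ to $0$. Annotate points 1 and 3 with the precondition and the postcondition of (\ref{Main}). The algorithm changes nothing mentioned in the precondition, so we may use it throughout. Annotate point 2, the loop test, with
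\begin{equation}\label{Inv}
-\delta\ \leq\ X-\sqrt Y\ <\ 2^{K-1}Eps+\delta.
\end{equation}
\begin{description}
\item[Path (1..2), entering the loop.] Let $v=round(Y)$. Since $Y>1$, we have $Y\leq v<Y+Stp<(\sqrt Y+Stp)^2$. By ROOT,
\[
0\ \leq\ root[v]-\sqrt Y\ <\ Stp+\delta\ \leq\ 2^{N-1}Eps+\delta.
\]
\item[Path (2+2), one iteration.] Each of the two divisions errs by at most $\delta/2$, and the addition is precise (ranges are checked in Subsection~\ref{Range}). Apply (\ref{Halve}) with $r=\sqrt Y>1>2\delta$ and $b=2^{K-1}Eps$; here $b\geq\delta$ because $K\geq1$. The conclusion is (\ref{Inv}) for the new values of $X$ and $K$.
\item[Path (2--3), leaving the loop.] Now $K=0$, so (\ref{Inv}) gives $|X-\sqrt Y|<Eps/2+\delta$.
\end{description}

\subsection{Absence of overflow}\label{Range}
It remains to check that the quotients and their sum are in range, which \cite{Source} takes for granted. Write $M=\sup_T$ and add to (\ref{Inv}) the conjunct
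\begin{equation}\label{Bound}
X\in Val_T\ \ \&\ \ X<\sqrt M+\tfrac32\delta.
\end{equation}
It holds on entry by ROOT. Suppose (\ref{Inv}) and (\ref{Bound}) hold before an iteration. Then $\frac12<X\leq M$, so both $X/2$ and $Y/(2X)$ lie in $(0,M]$. Let $x'$ be the mathematical sum of the two rounded quotients. Applying (\ref{Halve}) with $r=\sqrt Y$ and $b=\sqrt M-\sqrt Y+\delta$ gives
\[
0\ <\ x'\ <\ \frac{\sqrt M+\sqrt Y}2+\tfrac32\delta\ \leq\ \sqrt M+\tfrac32\delta\ \leq\ \sqrt M+\tfrac12\ <\ M,
\]
where the last inequality uses $M>2$. So the addition is in range and (\ref{Bound}) is preserved. This completes the proof of (\ref{Main}).

If $M\geq6$, then (\ref{Bound}) also gives $2X<2\sqrt M+1<M$. The doubling is then a precise operation of $T$, as promised in Section~\ref{Spec}.

\subsection{The algorithm $mixSQR$}
The algorithm $mixSQR$ of \cite{Source} is $fixSQR$ with the least admissible $N$. Since $Eps/2+\delta\leq Eps$ when $Eps\geq2\delta$, assertion (\ref{Main}) gives
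\begin{equation}\label{Mix}
\begin{array}{c}
\big[\,Y\in Val_T\ \&\ Y>1\ \&\ \mathbf{DATA}\ \&\ Eps\geq2\delta\,\big]\\[2pt]
mixSQR\ \ \big[\,|X-\sqrt Y|<Eps\,\big].
\end{array}
\end{equation}
This implies assertion (15) of \cite{Source}, which has the stronger hypothesis $Eps\geq2\delta(2+\log_2\frac{Stp}{Eps})$.

The hypothesis $Eps\geq2\delta$ excludes only $Eps=\delta$, and it cannot be dropped. Take $\delta=Eps=Stp=\frac13$ and $Y=\sup_T=9$, and round ties to even multiples of $\delta$. Then $N=1$, the initial approximation is $3$, and both quotients $\frac32$ are rounded to $\frac43$. The output $\frac83$ has error exactly $Eps$.

\section{The square root in floating-point arithmetic}\label{Flt}
We use the following features of the floating-point type $F$ of \cite{Source}.
\begin{itemize}
\item There is a positive base $\beta\in Int_T$. Every positive $A\in Val_F$ equals $Man(A)\times\beta^{Exp(A)}$, where $Man(A)\in Val_T$, $1<Man(A)<\sup_T/\beta$, and $Exp(A)\in Int_T$.
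\item An odd exponent can be decreased by $1$ within $Int_T$. (This is the role of the parity condition on $\inf_T$ in \cite{Source}.)
\item The result is assembled precisely from its mantissa and exponent.
\end{itemize}
The algorithm $fltSQR$, with input $A$ and output $B$, is
\[
\begin{array}{l}
\mathbf{if}\ odd(Exp(A))\\
\qquad\mathbf{then}\ Y:=Man(A)\otimes\beta;\quad Z:=Exp(A)-1\\
\qquad\mathbf{else}\ Y:=Man(A);\quad Z:=Exp(A)\quad\mathbf{fi};\\
mixSQR;\quad B:=X\times\beta^{Z/2}.
\end{array}
\]
It satisfies
\begin{equation}\label{Float}
\begin{array}{c}
\big[\,A\in Val_F\ \&\ A>0\ \&\ \mathbf{DATA}\,\big]\\[2pt]
fltSQR\ \ \Big[\,|B-\sqrt A|<\big(\frac{Eps}2+\delta\big)\,\beta^{\lfloor Exp(A)/2\rfloor}\,\Big].
\end{array}
\end{equation}

To prove this, note that $\beta$ is an integer. So $Man(A)\times\beta$ is a multiple of $\delta$ in $(1,\sup_T)$, and the machine product is precise. After either branch we therefore have $Y\in Val_T$, $Y>1$, $Z=2\lfloor Exp(A)/2\rfloor$ and $A=Y\beta^Z$. Hence $|B-\sqrt A|=|X-\sqrt Y|\,\beta^{Z/2}$, and (\ref{Main}) gives (\ref{Float}).

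Assertion (16) of \cite{Source} has the factor $Eps+\frac{\delta}{2\sqrt\beta}$ in place of $\frac{Eps}2+\delta$. (We read the conjunct $Y>0$ in its precondition as $A>0$, since $A$ is the input.) Its precondition implies $Eps\geq2\delta$, so our factor is smaller and that assertion follows as well.

\section{Conclusion}\label{Concl}
We have proved the assertions of \cite{Source} for $fixSQR$, $mixSQR$ and $fltSQR$ from implication (\ref{Halve}), without verifying any algorithm over the reals. Under the assumptions of Sections~\ref{Spec} and~\ref{Flt}, each comes out stronger:
\begin{itemize}
\item the bound for $fixSQR$ does not grow with the number of iterations;
\item $mixSQR$ attains the accuracy $Eps$ as soon as $Eps\geq2\delta$;
\item the bound for $fltSQR$ needs no term for scaling the mantissa.
\end{itemize}
The proofs have not been machine-checked. Doing so is a natural next step, since (\ref{Halve}) becomes a statement about polynomial inequalities once the denominator is cleared.

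\end{document}
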